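# Approximability of Unbounded-horizon Constrained POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and chance-constrained POMDPs, or (C)C-POMDPs, model planning under uncertainty with limits on cost or risk. Their deterministic policies admit an approximation scheme when the horizon is constant. Without a horizon, even the unconstrained value cannot be approximated by any algorithm. We show that when each observation leaves boundedly many states possible, the horizon can be replaced by the expected number of *surprises*: steps that do not end in the likeliest state given the previous state, the action, and the new observation. First, we give a polynomial-size linear program that captures plans of arbitrary depth by enforcing flow conservation only at low frequencies. Second, we show that some slack in the constraints is unavoidable, and that the exponent of this program has optimal order under the Exponential Time Hypothesis. Third, for any fixed number of constraints, we compute a deterministic plan that comes within $\epsilon$ of the best plan with at most $m$ expected surprises. The running time is polynomial in the input size, $m$, and $1/\epsilon$. No horizon or discount factor is assumed.

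## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that acts on a system it senses imperfectly. Safety-critical applications add two requirements. The probability of failure must stay within a budget, and the policy should be deterministic so that its behavior can be inspected in advance.

Khonji, Jasour, and Williams [2019] gave a fully polynomial time approximation scheme (FPTAS) for this problem when the horizon $h$ is constant. Its running time is exponential in $h$. In the fully observable case, McMahan [2024; 2025] obtained time polynomial in $h$, first for one constraint and then for a fixed number of slightly relaxed constraints. For unconstrained POMDPs, additive approximation in time polynomial in $h$ is possible if each observation is compatible with boundedly many states [Burago *et al.*, 1996].

Without a horizon, approximating the value is undecidable [Madani *et al.*, 2003]. It is decidable when the hidden part of the state never changes, as in multi-environment MDPs [Raskin and Sankur, 2014; Chatterjee *et al.*, 2025]. More generally, it is decidable for posterior-deterministic POMDPs, where the state, action, and next observation determine the next state [Fijalkow *et al.*, 2026]. To our knowledge, these works give no polynomial-time scheme, even for a fixed number of hidden states. One obstacle is that a good plan may accumulate exponentially many weak observations, each of which moves the belief by far less than the mesh of any polynomial-size grid.

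This work gives a scheme with no dependence on the horizon. Fix the number of constraints and the number $k$ of states compatible with an observation. The total number of states is unrestricted. In time polynomial in the input and $1/\epsilon$, we compute a list of deterministic plans such that every deterministic plan $\pi$, of any depth, is matched by one of them in all criteria up to

$$\epsilon\,\bigl(1+\text{expected number of surprises of }\pi\bigr).$$

Posterior-deterministic POMDPs have no surprises, and a plan of depth $h$ has at most $h$. In between lie systems such as a vehicle that senses at high frequency while another driver's hidden intention changes only occasionally. The guarantee is additive and the exponents are large. It does not replace the constant-horizon scheme, which allows any $k$ and meets its budget exactly.

Several ingredients are classical: occupation-measure programs [Altman, 1999], their restriction to few test functions [Schweitzer and Seidmann, 1985], approximate Pareto sets [Papadimitriou and Yannakakis, 2000], purification [Dvoretzky *et al.*, 1951], and heavy-path decomposition [Sleator and Tarjan, 1983]. The smoothing argument is inspired by Krylov's [2000] method of shaking the coefficients. The main new step is a representation of beliefs in which every update is a permuted translation, and in which keeping this form costs accuracy only when hidden states mix.

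Sec. 2 defines the problem and Sec. 3 develops the linear program. Sec. 4 proves the hardness results. Sec. 5 presents the algorithms, ending with the main result, Theorem 5.5.

## 2 Problem Definition

**Definition 2.1 (C-POMDP).** *An instance is a tuple $I=\langle\mathcal S,\mathcal A,\mathcal O,T,E,b_0,g,\theta\rangle$ of rational data. The finite sets $\mathcal S,\mathcal A,\mathcal O$ contain the states, actions, and observations. The transition function is $T(s,a,s')=\Pr(s'\mid s,a)$, the observation function is $E(o,s)=\Pr(o\mid s)$, and $b_0$ is the initial belief. The function $g:\mathcal S\to[0,1]^{d+1}$ gives a vector of payoffs, and $\theta_1,\dots,\theta_d$ are thresholds.*

A *deterministic plan* is a finite tree of any depth. At each node it either stops, or plays an action and branches on the observation. A *randomized plan* is a finite mixture of deterministic plans. Let $V(\pi)$ be the expectation of $g$ at the state where $\pi$ stops. The objective is to maximize $V_0(\pi)$ subject to $V_j(\pi)\ge\theta_j$ for $j=1,\dots,d$.

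For a chance constraint with absorbing risky states and budget $\Delta$, let $g_j$ indicate the non-risky states and put $\theta_j=1-\Delta$. Rewards and penalties accumulated over $h$ steps can also be encoded, scaled by $1/h$. One adds a visible clock and, at a uniformly random step, diverts the run to a visible terminal state that pays for that step.

**Definition 2.2 (Ambiguity).** *Let $\mathcal S_o=\{s:E(o,s)>0\}$. Add to $\mathcal O$ a dummy initial observation $o_0$, with $\mathcal S_{o_0}$ the support of $b_0$. The ambiguity is $k=\max_o|\mathcal S_o|$.*

Index each $\mathcal S_o$ by a subset of $[k]$, padding with zeros. For $e=(o,a,o')$ define the $k\times k$ matrix

$$M_e(s,s')=T(s,a,s')E(o',s').$$

Only these matrices are used below, so observations could also depend on the previous state and action. Let $g_o$ be the $k\times(d+1)$ matrix of payoffs on $\mathcal S_o$. The *table* $G(\pi)$ of a plan started at $o$ lists its expected payoffs from each state of $\mathcal S_o$. Thus $V(\pi)=b_0G(\pi)$ at $o_0$.

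**Definition 2.3 (Surprise).** *Let $N_e$ keep one largest entry in each row of $M_e$ and be zero elsewhere. A transition that uses any other entry of $M_e$ is a surprise. The expected number of surprises under $\pi$ is $m(\pi)$.*

Beliefs are row vectors, not necessarily normalized, and $|\beta|$ is the sum of the coordinates of $\beta$. Inequalities between vectors or matrices are entrywise, and scalars are added entrywise. We assume $\epsilon\le1/10$. "Polynomial" means polynomial in the input length $|I|$ and $1/\epsilon$, for fixed $k$.

Plans may be exponentially deep, so we represent them by programs. A *controller* is a randomized plan of depth $2^{\mathrm{poly}}$, given by a program of polynomial size and memory that uses polynomial time per step.

## 3 A Flow Formulation for (C)C-POMDP

We first charge for surprises and show that exponential depth suffices. We then express plans as flows and compress the flows into a linear program. In this section $O(\cdot)$ hides absolute constants.

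### 3.1 Charging for Surprises

Put $\mu=\lceil1/\epsilon\rceil$ and replace $M_e$ by $N_e+(1-1/\mu)(M_e-N_e)$. In this *leaky model*, each surprise ends the run with payoff zero with probability $1/\mu$. Hence

$$V(\pi)-\epsilon\,m(\pi)\le V^{\mathrm{leaky}}(\pi)\le V(\pi).\tag{1}$$

Moreover, every plan, from every state, survives at most $\mu$ surprises in expectation. For the rest of Sec. 3, $M_e$, $V$, and $G$ refer to the leaky model. Let $1/p$ be the least common denominator of the entries of its matrices.

A *minorant* of a deterministic plan started from belief $b$ assigns a vector $\beta\ge0$ to each node, with $\beta_{\rm root}\le b$ and $\beta_{\rm child}\le\beta_{\rm parent}M_e$. It describes the runs that remain after some probability mass is discarded. Its payoff is $\sum_{\rm leaves}\beta g_o$. This is at most the payoff of the plan, and falls short of it by at most the discarded mass. Every minorant satisfies

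$$\sum_{\rm edges}|\beta_{\rm parent}(M_e-N_e)|\le\mu.\tag{2}$$

We call the terms of this sum *surprise mass*.

### 3.2 Bounding the Depth

**Lemma 3.1.** *One can compute an integer $H$, with $\log H\le k!\,(|I|/\epsilon)^{O(1)}$, such that every deterministic plan $\pi$ has a deterministic plan $\pi'$ of depth at most $H$ with $V(\pi')\ge V(\pi)-4\epsilon$.*

*Proof.* **Step 1: discard unlikely states.** Put $\kappa=\lceil\mu/\epsilon\rceil$, $K=k(\kappa+2)/\epsilon$, and $\lambda=p^\kappa K^{-\kappa-2}$. Form a minorant by zeroing, at the root and after each step, all coordinates smaller than $\lambda$ times the total. Every nonzero coordinate is then at least $\lambda|\beta|$.

For a run in state $s$ at a node with vector $\beta$, let $Y=|\beta|/\beta(s)$. The run is discarded only if $Y>1/\lambda$, and zeroing other coordinates lowers $Y$. Initially $\mathbb E Y\le k$. A surprise multiplies $Y$ by at most $1/p$. Since $(\beta M_e)(s')\ge\beta(s)N_e(s,s')$,

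$$\mathbb E[Y_{\rm next}\mathbf 1_{\text{no surprise}}\mid\text{node},s]\le\sum_{o'}\frac{|\beta M_{o,a,o'}|}{\beta(s)}\le Y.$$

By the maximal inequality for nonnegative supermartingales, $Y$ grows by a factor above $K$ between consecutive surprises with probability at most $1/K$. More than $\kappa$ surprises occur with probability at most $\epsilon$. The discarded mass is therefore at most $\epsilon+(k+\kappa+1)/K\le2\epsilon$. Nodes with $\beta=0$ become leaves.

**Step 2: count the steps that change the belief.** Call an action node *neutral* if, for every $o'$, the rows of $M_e$ in the support of $\beta$ form a scalar $c_{o'}$ times the matrix of an injective map. Such a step only rescales and permutes $\beta$, and $\sum_{o'}c_{o'}=1$. Call the other action nodes *active*. We claim

$$\sum_{\rm active}|\beta|\le H_1:=13\mu/(\lambda p)^2.\tag{3}$$

A node with positive surprise mass has surprise mass at least $\lambda p|\beta|$. By (2), these nodes contribute at most $\mu/(\lambda p)$.

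For the others, use $\Phi(\beta)=|\beta|-\|\beta\|_2^2/|\beta|\in[0,|\beta|]$. Its partial derivatives lie in $[0,2]$. Merging coordinates $s,t$ lowers it by $2\beta_s\beta_t/|\beta|$. If $\beta=\sum_i\gamma_i$, then

$$\Phi(\beta)-\sum_i\Phi(\gamma_i)=\sum_i|\gamma_i|\,\Bigl\|\frac{\gamma_i}{|\gamma_i|}-\frac{\beta}{|\beta|}\Bigr\|_2^2 .$$

A step splits $\beta$ according to the row sums of the $N_e$, merges and relabels coordinates, adds surprise mass, and discards mass. So it raises the total of $\Phi$ by at most twice its surprise mass.

At an active node without surprise mass there are two cases.

- The row sums of some $N_e$ are not constant on the support. One of them differs from their $\beta$-weighted mean by at least $p/2$, so splitting lowers $\Phi$ by at least $(\lambda p)^2|\beta|/4$.
- Some $N_e$ has constant positive row sums on the support and merges two coordinates. This lowers $\Phi$ by at least $2p\lambda^2|\beta|$.

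These nodes thus contribute at most $4(1+2\mu)/(\lambda p)^2$, which proves (3).

**Step 3: shorten the top of the tree.** Put $\delta=\epsilon^2/(2d+2)$ and $n=|\mathcal O|k!$. Call the first node on a branch with $|\beta|\le\delta$ a *frontier node*. Before the frontier, a branch has at most $H_1/\delta$ active steps and at most $1+\ln(1/\delta)/p$ neutral steps with $c_{o'}<1$.

If more than $n$ consecutive neutral steps have $c_{o'}=1$, some pair $(o,\beta)$ repeats. We cut out that loop, whose side branches carry no mass of the minorant. After all such cuts, this part of the tree has depth at most

$$H_2=(n+1)\bigl(H_1/\delta+\ln(1/\delta)/p+2\bigr).$$

**Step 4: shorten the rest.** Below the frontier, consider a maximal connected set of neutral nodes. Its nodes and exits have at most $n$ *types* $(o,\beta/|\beta|)$. It is therefore a stopping strategy in an MDP with at most $n$ states and positive transition probabilities at least $p$.

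Decompose its occupation measure into vertices and rays of the flow polyhedron. The vertices are deterministic stationary strategies that stop almost surely, hence in expected time at most $np^{-n}$. The rays are circulations and do not affect the distribution of the exit type. Replace the strategy by the mixture of vertices. On exit, continue from an original exit node of the same type, chosen in proportion to its mass.

This preserves the total vector arriving at every active node and every leaf. The action nodes below the frontier now have total mass at most $H_3=(H_1+1)(1+np^{-n})$. Stopping $\lceil H_3/\epsilon\rceil$ steps below the frontier therefore loses at most $\epsilon$.

Finally, fix the random choices independently for different frontier nodes. In each criterion, the variance of $\sum_{\rm frontier}\beta\,G(\text{subplan})$ is at most $\sum|\beta|^2\le\delta$. By Chebyshev's inequality, some outcome loses at most $\epsilon$ in all $d+1$ criteria. Take $H=\lceil H_2\rceil+\lceil H_3/\epsilon\rceil$. ∎

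### 3.3 Plans as Flows

Fix a starting observation and a probability vector $b$ on its states. Let $\sigma$ be the largest power of two not exceeding $\epsilon/(k(\mu+1))$, and put

$$L=\lceil\log_2(kH/\epsilon)\rceil,\qquad L'=L+\lceil\log_2(k/p)\rceil+2.$$

Let $Q\ge\max(H/\epsilon,1/\sigma)$ be a power of two, specified in Sec. 3.4. Write $\lg x$ for a fixed, efficiently computable multiple of $1/Q$ in $[\log_2x-2/Q,\log_2x]$.

A *configuration* is a triple $z=(o,Z,y)$ with $Z\subseteq[k]$ and *position* $y\in Q^{-1}\mathbb Z^k$. It represents the vector $u(z)$ equal to $2^{y_s}$ for $s\in Z$ and to zero elsewhere. The starting configuration $z_0$ has $Z=\{s:b_s\ge2^{1-L}\}$, with $y_s=\lg b_s-2\sigma$ on $Z$ and $y_s=0$ elsewhere.

Given $e=(o,a,o')$ and a permutation $\tau$ of $[k]$, write, for $s'=\tau(s)$,

$$A_{s'}=\mathbf 1_{s\in Z}M_e(s,s'),\qquad B_{s'}(y)=\sum_{t\in Z\setminus\{s\}}2^{y_t-y_s}M_e(t,s').$$

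Then $(u(z)M_e)(s')=2^{y_s}(A_{s'}+B_{s'}(y))$. We retain $A$ to high precision and replace $B$ by a coarse lower bound.

**Definition 3.2 (Move).** *A move $\omega$ for $(e,Z)$ consists of a permutation $\tau$, a set $Z'\subseteq[k]$, an integer $c$ with $|c|\le L'$, and numbers*

$$r_{s'}\in\{0\}\cup\{2^{j\sigma}:j\in\mathbb Z,\ |j\sigma|\le L'\}$$

*with $A_{s'}+r_{s'}>0$ for $s'\in Z'$. It sends $z$ to $z'=(o',Z',y')$, where for $s'=\tau(s)$,*

$$y'_{s'}=\begin{cases}y_s+c+\lg(A_{s'}+r_{s'})&s'\in Z',\\ y_s&\text{otherwise.}\end{cases}$$

*The move has margin $\gamma$ at $y$ if $r_{s'}\le2^{-\gamma}B_{s'}(y)$ for all $s'\in Z'$.*

There are polynomially many moves. Three properties follow directly from the definition.

- **P1.** Margin $0$ implies $2^{-c}u(z')\le u(z)M_e$.
- **P2.** Adding $\xi$ to $y$ adds the permuted vector $\tau\xi$ to $y'$.
- **P3.** Adding $\xi$ to $y$ reduces the margin by at most $2\|\xi\|_\infty$.

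A *flow* consists of finitely supported nonnegative functions $\mathrm{init}(z)$, $\mathrm{stop}(z)$, $x(z,a)$, and $x(z,a,o',\omega)$ such that

$$\sum_\omega x(z,a,o',\omega)\le x(z,a)\quad\text{for all }z,a,o'.\tag{4}$$

Define

$$\mathrm{out}(z)=\mathrm{stop}(z)+\sum_ax(z,a),\qquad
\mathrm{in}(z')=\mathrm{init}(z')+\sum_{(z,a,o',\omega)\mapsto z'}2^{-c}x(z,a,o',\omega).$$

The *size* of the flow is $\sum_z(\mathrm{out}(z)+\mathrm{in}(z))$. Its *value* is $\sum_z\mathrm{stop}(z)u(z)g_o$.

**Lemma 3.3.** *For every plan $\pi$ of depth at most $H$, there is a flow of value at least $bG(\pi)-O(\epsilon)$ and size at most $8H$. It has $\mathrm{in}=\mathrm{out}$, unit initial mass at $z_0$, positions in $[-L,0]^k$, and margins $5\sigma$.*

*Proof.* By averaging, assume $\pi$ is deterministic. We give each node a configuration $z$ and a weight $w$ so that $\beta=wu(z)$ is a minorant. The root receives $z_0$ and weight $1$.

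Consider an edge $e$. If $\beta M_e=0$, omit the child. Otherwise choose a move as follows.

1. For each $s'$ with $(\beta N_e)(s')>0$, match to $s'$ a state $s$ maximizing $\beta_sN_e(s,s')$. These states are distinct, since each row of $N_e$ has at most one nonzero entry. Extend the matching to a permutation $\tau$.
2. Choose $r_{s'}\in[2^{-6\sigma}B_{s'}(y),\,2^{-5\sigma}B_{s'}(y)]$.
3. Among coordinates with $A_{s'}+r_{s'}>0$, choose $c$ so that the largest new position lies in $(-1,0]$. Let $Z'$ consist of those whose new position is at least $-L$.

These choices lie in the permitted ranges because $y\in[-L,0]^k$. The child receives $z'$ and weight $2^{-c}w$. Adding up the node weights gives a flow with $\mathrm{in}=\mathrm{out}$. Each non-root weight is at most $2|\beta|$, so the size is at most $4(H+1)\le8H$.

The root discards $O(\epsilon)$. The function $\lg$ and the cutoff at $-L$ discard at most $H(2/Q+k2^{1-L})=O(\epsilon)$. Replacing $B$ by $r$ discards at most $6\sigma$ times the *unmatched mass*

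$$\sum_{\rm edges}\ \sum_{s'\ne\tau(s)}\beta_sM_e(s,s').$$

This is at most the surprise mass plus the *merged mass*, meaning the terms $\beta_sN_e(s,s')$ that were not matched.

To bound the merged mass, use $\Psi(\beta)=\sum_{s<t}\min(\beta_s,\beta_t)$. This function is monotone, superadditive, $k$-Lipschitz in $\ell_1$, and at most $k|\beta|$. Merging a coordinate into a larger one lowers it by at least the smaller coordinate. At each step, therefore, the total of $\Psi$ falls by at least the merged mass, less $k$ times the surprise mass. By (2), the merged mass totals at most $k+k\mu$.

The last loss is thus at most $6\sigma(k+1)(\mu+1)=O(\epsilon)$. ∎

**Lemma 3.4.** *Suppose a rational flow has size at most $8H$, positions in $[-L-2,2]^k$, and margins $0$. Suppose $\mathrm{init}$ has mass at most $1$ and is supported at the starting observation on configurations with $u(z)\le b$. If the flow can be evaluated and $\mathrm{init}$ sampled in polynomial time, then it yields a controller $\pi$ with*

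$$bG(\pi)\ge\text{value}-4k\|\mathrm{out}-\mathrm{in}\|_1-O(\epsilon).$$

*Proof.* The controller draws $z$ from $\mathrm{init}$. At $z$, it stops or plays $a$ in proportion to $\mathrm{stop}(z)$ and $x(z,a)$. After observing $o'$, it applies $\omega$ with probability $x(z,a,o',\omega)/x(z,a)$. It stops in all remaining cases.

Let $\epsilon'$ be the largest power of two not exceeding $\epsilon/(kH)$. At each step, also stop with probability $\epsilon'$, and implement the other choices with fair bits to within total variation $\epsilon'$.

Fix a criterion $j$. Let $\alpha(z)\in[0,1]^k$ be the column of the controller's payoffs from $z$. By P1 and $|u(z)|\le4k$,

$$\mathrm{out}(z)u(z)\alpha(z)\ge\mathrm{stop}(z)(u(z)g_o)_j+\sum_{a,o',\omega}2^{-c}x(z,a,o',\omega)u(z')\alpha(z')-8k\epsilon'\,\mathrm{out}(z).$$

Summing over $z$ gives

$$\sum_z\mathrm{init}(z)u(z)\alpha(z)\ge\text{value}_j-4k\|\mathrm{out}-\mathrm{in}\|_1-O(\epsilon).$$

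The left side is at most the controller's payoff, since $u(z)\le b$ on the support of $\mathrm{init}$. Cutting the run after $\lceil\ln(1/\epsilon)/\epsilon'\rceil$ steps loses at most $\epsilon$. ∎

### 3.4 LP Formulation

There are exponentially many configurations. We keep only a coarse grid of them, and require conservation only against low-frequency characters.

Put $P=L+5$ and $\chi_f(y)=\exp(2\pi i\langle f,y\rangle/P)$ for $f\in\mathbb Z^k$. On the torus $(\mathbb R/P\mathbb Z)^k$, let

$$\varphi(\xi)\propto\prod_{s=1}^k\cos^{2D}(\pi\xi_s/P)$$

have mean one. Its Fourier coefficients $\hat\varphi(f)$ lie in $[0,1]$, are invariant under permutations of $f$, and vanish for $\|f\|_\infty>D$.

Let $q$ be the least power of two above $2D$. Averaging over any translate of the grid $q^{-1}\mathbb Z^k$ integrates exactly every trigonometric polynomial of degree at most $2D$ in each variable. Consequently $\varphi/(Pq)^k$ is a probability distribution on every such translate, and it satisfies

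$$\mathbb E\chi_f(\xi)=\hat\varphi(f)\qquad(\|f\|_\infty\le D).\tag{5}$$

The same holds for any finer grid. The mean of $\cos^{2D}$ is at least $1/(2D+1)$, and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Under any of these distributions, therefore,

$$\Pr(\|\xi\|_\infty>\sigma)\le k(2D+1)e^{-D\pi^2\sigma^2/P^2}\le\zeta:=\frac{\epsilon}{k|\mathcal O|2^kH(2D+1)^k},\tag{6}$$

where we choose $D$ large enough for the second inequality. A polynomial $D$ suffices. Let $Q$ be the least power of two that is at least $\max(q,H/\epsilon,1/\sigma)$.

The variables of the program form a flow with the following restrictions.

- The functions $\mathrm{stop}$ and $x$ are supported on positions in $[-L-1,1]^k\cap q^{-1}\mathbb Z^k$.
- A move is available if its target lies in $[-L-1,1]^k$ and it passes a numerical margin test. The test accepts all moves with margin $3\sigma$ and only moves with margin $2\sigma$. Targets need not lie on the coarse grid.
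- The function $\mathrm{init}$ is supported on grid configurations that differ from $z_0$ only in position, by at most $\sigma$ per coordinate.

For a target vector $v\le1$, the feasibility program is

$$
\begin{aligned}
\mathrm{LP}(v):\quad&\text{Cons. (4)},\qquad\textstyle\sum_z\mathrm{init}(z)\le1,\qquad\text{size}\le8H,\qquad\text{value}\ge v,\\
&\Bigl|\,\mathrm{Re},\ \mathrm{Im}\sum_y(\mathrm{out}-\mathrm{in})(o,Z,y)\,\chi_f(y)\Bigr|\le16H\zeta
\qquad\forall o,\ Z,\ \|f\|_\infty\le D.
\end{aligned}
$$

Here $\chi_f(y)$ and $u(z)g_o$ are replaced by rational approximations within $\zeta$. The program has size $(k!\,|I|/\epsilon)^{O(k)}$.

**Lemma 3.5.** *There is an absolute constant $C$ such that:*

*(i) if a plan of depth at most $H$ has $bG(\pi)\ge v+C\epsilon$, then $\mathrm{LP}(v)$ is feasible;*

*(ii) if $\mathrm{LP}(v)$ is feasible, one can compute a controller with $bG(\pi)\ge v-C\epsilon$ in time polynomial in the size of the program.*

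*Proof.* (i) Take the flow of Lemma 3.3. Spread each of its terms at position $y$, including $\mathrm{init}$, over the coarse grid points $y+\xi$ with weights $\varphi(\xi)/(Pq)^k$. Keep the actions and moves unchanged. This preserves (4).

By (5), P2, and the symmetry of $\hat\varphi$, each Fourier sum of $\mathrm{out}$ and of $\mathrm{in}$ with $\|f\|_\infty\le D$ is multiplied by $\hat\varphi(f)$. The two sums therefore remain equal.

Now delete the terms with $\|\xi\|_\infty>\sigma$. By (6), this changes each difference of sums by at most $8H\zeta$. Rounding the coefficients changes it by at most another $8H\zeta$. The remaining terms have permitted positions and, by P3, margins $3\sigma$. The value is multiplied by at least $2^{-\sigma}(1-\zeta)$, and rounding changes it by $O(\epsilon)$.

(ii) Let $\psi=\varphi/(PQ)^k$ be the corresponding distribution on the fine grid. Truncate its one-dimensional factors to $[-\sigma,\sigma]$ and round them down to polynomially many bits. This gives a rational, permutation-symmetric $\tilde\psi\le\psi$ with $\|\psi-\tilde\psi\|_1\le2\zeta$.

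Take a basic solution of the program and shift each of its terms by $\xi$ with weight $\tilde\psi(\xi)$. By P2 and symmetry, the new imbalance is $(\mathrm{out}-\mathrm{in})*\tilde\psi$. All positions lie in $[-L-2,2]^k$, which maps injectively into the torus.

The exact Fourier sums of $\mathrm{out}-\mathrm{in}$ with $\|f\|_\infty\le D$ have modulus at most $48H\zeta$. Convolution with $\psi$ removes all other frequencies. Fourier inversion thus gives

$$\|(\mathrm{out}-\mathrm{in})*\tilde\psi\|_1\le|\mathcal O|2^k(2D+1)^k\cdot48H\zeta+16H\zeta=O(\epsilon/k).$$

The new flow has margins $0$ by P3, and value at least $v-O(\epsilon)$. Its initial positions lie within $2\sigma$ of that of $z_0$, so $u(z)\le b$ there.

Each entry of the flow is a sum of polynomially many computable terms. The initial shift can be drawn by rejection sampling, to negligible error, because $\varphi\le(2D+1)^k$. Lemma 3.4 completes the proof. ∎

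**Remark 1.** *Lemmas 3.3–3.5 use only nonnegativity, the inequality $\sum_{o'}M_{o,a,o'}\mathbf 1\le\mathbf 1$, and the bound (2). They hold for any family of matrices with these properties.*

## 4 Hardness of (C)C-POMDP

With constant horizon or full observability, one constraint can be met exactly while the reward is approximated. This fails in the present setting, even without surprises.

**Theorem 4.1.** *The following hold for instances in which no plan has surprises.*

*(i) With $k=3$ and one chance constraint, it is NP-hard to distinguish whether the best feasible deterministic plan has reward $1/3$ or $0$.*

*(ii) Unless the Exponential Time Hypothesis (ETH) fails, the unconstrained value cannot be approximated within $\epsilon$ in time $F(k)(|I|/\epsilon)^{o(k)}$, for any function $F$.*

*Proof.* Take rationals $a_{ij}\ge1$ for $i\in[n]$, $j\in[\ell]$, and targets $t_j\in[1,A_j]$, where $A_j=\prod_ia_{ij}$. We ask whether some $X\subseteq[n]$ has $x_j:=\prod_{i\in X}a_{ij}=t_j$ for all $j$.

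The POMDP has visible stages $1,\dots,n+1$ and three visible absorbing states: *goal*, *safe*, and *risk*. A fixed hidden mode is drawn uniformly from $\{0\}\cup\{j^+,j^-:j\in[\ell]\}$, so $k=2\ell+1$. The transitions are as follows.

- At stage $i\le n$, action *take* lets mode $j^+$ advance with probability $1/a_{ij}$. Action *skip* does the same for mode $j^-$. The other modes advance surely.
- At stage $n+1$, either action sends mode $0$ to *goal*. It sends $j^+$ to *risk* with probability $t_j/A_j$, and $j^-$ to *risk* with probability $1/t_j$.
- All remaining probability goes to *safe*.

There are no surprises. A deterministic plan that completes all stages selects a set $X$, and its risk is

$$\frac1k\sum_j\frac1{A_j}\Bigl(\frac{t_j}{x_j}+\frac{x_j}{t_j}\Bigr)\ \ge\ \Delta:=\frac2k\sum_j\frac1{A_j}.$$

Equality holds exactly when $x_j=t_j$ for all $j$.

(i) For $\ell=1$, the question is the NP-complete Subset Product problem [Garey and Johnson, 1979]. Pay reward $1$ at *goal* and use risk budget $\Delta$. Completing plans earn $1/3$, and all others earn $0$.

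(ii) Under ETH, positive 1-in-3 SAT with $n$ variables and $O(n)$ clauses requires time $2^{\Omega(n)}$. This follows from sparsification [Impagliazzo *et al.*, 2001] and the standard linear-size reduction.

Split the clauses evenly into $\ell$ groups and number them within each group. Let $w_{ij}$ be the sum of $4^c$ over the clauses $c$ of group $j$ that contain variable $i$. Let $w_j$ be the sum of $4^c$ over the whole group. No carries occur, so $X$ solves the formula exactly when $\sum_{i\in X}w_{ij}=w_j$ for all $j$.

Put $K=3\max_jw_j=2^{O(n/\ell)}$, $a_{ij}=(1+1/K)^{w_{ij}}$, and $t_j=(1+1/K)^{w_j}$. Then $A_j<3$, and every non-solution has risk at least $\Delta+1/(6kK^2)$. Pay $1$ at *goal* and at *safe*, so that the optimal value is one minus the least risk of a completing plan.

The instance has size polynomial in $n$ and $K$. With $\epsilon=1/(13kK^2)$ and a sufficiently large constant $\ell$, the assumed algorithm contradicts ETH. ∎

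## 5 Algorithm

### 5.1 Randomized Plans

**Theorem 5.1.** *For any $k$, any $d$, and any $v\in[0,1]^{d+1}$, one can do one of the following in time $2^{O(k^2\log k)}(|I|/\epsilon)^{O(k)}$: construct a controller with $V\ge v-\epsilon$, or correctly report that no plan satisfies $V(\pi)\ge v+\epsilon\,m(\pi)$.*

*Proof.* Solve $\mathrm{LP}(v-(C+4)\epsilon)$ from $b_0$. Suppose such a plan exists. By (1) and Lemma 3.1, applied to each plan in its mixture, some plan of depth at most $H$ has leaky payoff at least $v-4\epsilon$. The program is then feasible by Lemma 3.5(i).

Whenever the program is feasible, Lemma 3.5(ii) and (1) give a controller with $V\ge v-(2C+4)\epsilon$. Rescale $\epsilon$. ∎

By Theorem 4.1(ii), the exponent $O(k)$ is optimal under ETH. The term $m(\pi)$ cannot be removed from Theorem 5.1, since that would make every POMDP value approximable.

### 5.2 FPTAS for Deterministic Plans

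Fix $k$ and $d$, on which $O(\cdot)$ may now depend. Until Theorem 5.5 we work in the leaky model.

Random choices made after unlikely histories can be fixed at little cost. We therefore choose actions deterministically on likely histories, and hand control to randomized *tails* afterwards. The deterministic part can still be exponentially deep, so we optimize it by repeated squaring.

**Lemma 5.2.** *For each $o$, one can compute in polynomial time a list of controllers, each with a matrix $\hat G\ge0$ bounded above by its table. Every plan from $o$ of depth at most $H$ has table at most $\hat G+O(\epsilon)$ for some member of the list.*

*Proof.* Let the hidden state also record its initial value. That is, use the matrices $\mathrm{Id}_k\otimes M_e$ and the uniform initial distribution on $\{(s,s):s\in\mathcal S_o\}$. Introduce one criterion for each initial state and original criterion. The payoff vector of a plan is then its table divided by $|\mathcal S_o|$.

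By Remark 1, Lemma 3.5 applies with $k^2$ in place of $k$. Solve $\mathrm{LP}(v-C\epsilon)$ for every $v$ on a grid of mesh $\epsilon$ in $[0,1]^{k(d+1)}$. For each feasible program, keep its controller and set $\hat G=|\mathcal S_o|\max(0,v-2C\epsilon)$. ∎

We summarize part of a plan by a triple $(M,G,W)$. The $k\times k$ matrix $M$ carries the belief along one distinguished branch. The table $G$ records the payoffs collected off that branch. The $k\times k$ matrix $W$ records $\sum_tp_tp_t^{\top}$, where $p_t(s)$ is the probability of reaching tail $t$ from $s$. Summaries compose associatively:

$$(M,G,W)(M',G',W')=(MM',\ G+MG',\ W+MW'M^{\top}).$$

Let $\mathcal L_0(o)$ consist of the pairs $(\hat G,\mathbf 1\mathbf 1^{\top})$ from Lemma 5.2. Number the observations $o^1,\dots,o^{|\mathcal O|}$. Given the lists $\mathcal L_{i-1}$, build a graph with vertices $o$, vertices $(o,a,o',l)$ for $0\le l\le|\mathcal O|$, and a sink $\bot$. Its labeled edges are given by four rules.

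- **R1.** $o\to(o,a,o',0)$ has label $(\mathrm{Id},0,0)$.
- **R2.** $(o,a,o',l-1)\to(o,a,o',l)$ has label $(\mathrm{Id},0,0)$ if $o^l=o'$. Otherwise there is one edge for each $(G,W)\in\mathcal L_{i-1}(o^l)$, with label $(\mathrm{Id},M_eG,M_eWM_e^{\top})$ for $e=(o,a,o^l)$.
- **R3.** $(o,a,o',|\mathcal O|)\to o'$ has label $(M_{o,a,o'},0,0)$.
- **R4.** $o\to\bot$ has label $(0,g_o,0)$, and $\bot\to\bot$ has label $(\mathrm{Id},0,0)$.

A path from $o$ to $\bot$ specifies one branch of a plan, together with a subplan for every observation that leaves the branch. Since these departures are disjoint events, the product along any path has entries in $[0,1]$.

Choose the least integers $J$ and $R$ with $2^J\ge(|\mathcal O|+2)(H+1)$ and $2^{-R}\le\epsilon^3$. Put

$$\eta=\frac{\epsilon^3}{\mu R(J+1)},\qquad\zeta'=\frac{\eta}{k2^J}.$$

Let $\rho$ round each entry down to the set consisting of $0$ and the numbers $(1+\eta)^{-l}$ and $1-(1+\eta)^{-l}$. Here $l$ runs from $0$ to the first integer with $(1+\eta)^{-l}\le\zeta'$. This set has polynomial size, and

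$$0\le x-\rho(x)\le\eta\min(x,1-x)+\zeta'\qquad(0\le x\le1).\tag{7}$$

---
**Algorithm 1** UH-FPTAS$[I,\epsilon]$

1. Form the leaky model. Compute $H$ and the lists $\mathcal L_0$.
2. For $i=1,\dots,R$:
   - Build the graph from $\mathcal L_{i-1}$. Let $\mathcal D_0(u,v)$ be the set of rounded labels of edges $u\to v$.
   - For $j=1,\dots,J$, let $\mathcal D_j(u,v)=\bigcup_w\{\rho(XY):X\in\mathcal D_{j-1}(u,w),\ Y\in\mathcal D_{j-1}(w,v)\}$.
   - Let $\mathcal L_i(o)=\{(G,W):(M,G,W)\in\mathcal D_J(o,\bot)\}$.
3. Return $\{b_0G-2\epsilon:(G,W)\in\mathcal L_R(o_0),\ b_0Wb_0^{\top}\le2^{-R}\}$.

---

Each set has polynomial size, because a summary has a fixed number of rounded entries. We store one derivation for each element.

**Lemma 5.3.** *For every deterministic plan $\pi$ of depth at most $H$, Algorithm 1 returns a vector $v\ge V(\pi)-O(\epsilon)$.*

*Proof.* From the root, follow a likeliest observation at each node. Decompose the subplans leaving this branch in the same way, always using the probabilities of full histories from $b_0$. After $R$ departures, declare the remaining subplan a tail.

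Each departure at least halves the probability of the history. The exact matrix $W$ of this decomposition therefore satisfies $b_0Wb_0^{\top}\le2^{-R}$.

Replace the tails using Lemma 5.2, at a loss of $O(\epsilon)$. Each branch gives a path, padded to length $2^J$, whose recursively rounded product the algorithm computes. Rounding only lowers $W$. It remains to bound the loss in $G$.

Fix a starting state and a sequence of summaries $(M_l,G_l,W_l)$ along one path. Let $\beta_{l-1}$ be that state's row of $M_1\cdots M_{l-1}$, and define

$$\mathrm{dev}=\sum_l\sum_s\beta_{l-1}(s)\bigl(1-\max_{s'}M_l(s,s')\bigr).$$

For the edge labels, $\mathrm{dev}\le1+\mu$. Indeed, the mass leaving the branch totals at most $1$, and the surprise mass at most $\mu$.

Multiplying adjacent summaries does not increase $\mathrm{dev}$, as one sees by following the largest entry through both factors. By (7), rounding all summaries changes $\mathrm{dev}$ to at most $(1+\eta)\mathrm{dev}+\eta$. Hence $\mathrm{dev}\le4\mu$ at all $J+1$ levels.

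At one level, round the summaries one at a time, from last to first. Every suffix has $G\le1$, and every substochastic row $x$ satisfies

$$\sum_{s'}\min(x_{s'},1-x_{s'})\le2\bigl(1-\max_{s'}x_{s'}\bigr).$$

By (7), rounding the $M_l$ loses at most $2\eta\,\mathrm{dev}+\eta$. Rounding the $G_l$ loses at most $2\eta$. One level thus loses at most $10\eta\mu$.

Losses in subplans are weighted by probabilities of disjoint events. The total over all rounds is therefore at most $10\eta\mu(J+1)R=10\epsilon^3$. ∎

To fix the random bits succinctly, we use the following theorem of Nisan [1992]. For any $w,n,\ell,\epsilon$, there is a generator of $n$ blocks of $\ell$ bits with seed length $O((\ell+\log(wn/\epsilon))\log n)$. Each block is computable in time polynomial in the seed length. Every width-$w$ branching program that reads the blocks once, in order, accepts the generator's output with probability within $\epsilon$ of its acceptance probability on uniform blocks.

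**Lemma 5.4.** *For each returned vector $v$, a randomized polynomial-time procedure outputs a deterministic plan that has $V\ge v$ with probability at least $1-3(d+1)\epsilon$. The plan is a polynomial-size program that takes polynomial time per action.*

*Proof.* The derivation of $(G,W)$ describes a plan that is deterministic until it enters a tail. Unfold the derivation, treating its computed $M$-components as fixed coefficients. Since all rounding is downward,

$$G\le G^0+\sum_tP_t\hat G_t.$$

Here $G^0$ is the payoff table collected outside the tails, and $P_t\ge0$ is at most the true transition matrix of the history leading to tail $t$.

The matrix $\sum_t(P_t\mathbf 1)(P_t\mathbf 1)^{\top}-W$ is the sum of the rounding errors in the $W$-components, each multiplied on both sides by its coefficient. At one level of one path, the weighted $W$-components sum to at most $1$ entrywise. By (7), their weighted errors sum to at most $\eta+2^J\zeta'\le2\eta$. Different paths of the same round are entered on disjoint events. Hence

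$$\sum_t(b_0P_t\mathbf 1)^2\le2^{-R}+2\eta(J+1)R\le3\epsilon^3.\tag{8}$$

Once the randomness of the environment is fixed, the run of a tail is a branching program of width and length $2^{\rm poly}$ in the tail's random bits. Supply those bits from Nisan's generator. A payoff in $[0,1]$ is an average of threshold indicators, so the expected table of tail $t$ remains at least $\hat G_t-\epsilon$.

Each tail has an address of polynomial length, namely its position on each of the $R$ nested paths. Choose one random affine map over a sufficiently large field of characteristic two, and obtain each tail's seed by applying it to the address. The seeds are uniform and pairwise independent. Once the map is chosen, the plan is deterministic, and

$$V\ge b_0G^0+\sum_tb_0P_t\,G(\text{tail }t\text{ with its seed}).$$

In each criterion, the right side has mean at least $b_0G-\epsilon$ and, by (8), variance at most $3\epsilon^3$. Chebyshev's inequality and a union bound give the claimed probability.

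The program stores the derivations and the affine map. It finds the current edge of a path by descending through $J$ levels of its derivation. ∎

We now return to the original model.

**Theorem 5.5.** *Fix $k$ and $d$. A deterministic algorithm, running in time polynomial in $|I|$ and $1/\epsilon$, outputs a list of vectors with the following properties.*

*(i) For every deterministic plan $\pi$, of any depth, some listed vector satisfies*

$$v\ge V(\pi)-\epsilon\,(1+m(\pi)).$$

*(ii) For every listed $v$, there is a deterministic plan with $V\ge v$. A randomized polynomial-time procedure constructs one with probability at least $1-\epsilon$, as a polynomial-size program that takes polynomial time per action.*

*Proof.* Part (i) follows from the left inequality of (1) and Lemmas 3.1 and 5.3. Part (ii) follows from Lemma 5.4 and the right inequality of (1). Rescale $\epsilon$ by a constant depending on $k$ and $d$. ∎

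**Corollary 5.6.** *Let $\mathrm{OPT}_m$ be the supremum of $V_0$ over feasible deterministic plans with $m(\pi)\le m$. For fixed $k$ and $d$, in time polynomial in $|I|$, $m$, and $1/\epsilon$, one can either correctly report that no such plan exists, or construct with probability at least $1-\epsilon$ a deterministic plan satisfying*

$$V_0\ge\mathrm{OPT}_m-\epsilon,\qquad V_j\ge\theta_j-\epsilon\quad(j=1,\dots,d).$$

*In particular, unbounded-horizon posterior-deterministic (C)C-POMDPs of bounded ambiguity have an additive bicriteria FPTAS. This includes constrained multi-environment MDPs with a fixed number of environments.*

*Proof.* Apply Theorem 5.5 with accuracy $\epsilon/(m+1)$. Among the listed vectors with $v_j\ge\theta_j-\epsilon$ for all $j\ge1$, choose one maximizing $v_0$. If there is none, report that no such plan exists. In the last two classes, every plan has $m(\pi)=0$. ∎

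**Remark 2.** *Running the algorithm with thresholds $\theta_j+\epsilon$ gives a plan that meets the original constraints exactly and competes with all plans of at most $m$ expected surprises that meet the tightened ones. By Theorem 4.1(i), some such slack is necessary unless P = NP.*

## 6 Conclusion

For (C)C-POMDPs of bounded ambiguity, the cost of approximate planning can be bounded by the number of surprises, however many steps a plan takes. The proof combines a low-frequency flow program with repeated squaring over the likely histories. It yields deterministic plans under any fixed number of constraints, with slack that cannot be avoided. Two questions remain open here: whether the dependence on $m$ can be made polylogarithmic for every fixed $k$, and whether a risk budget $\Delta$ can be approximated multiplicatively in time polynomial in $\log(1/\Delta)$.

## References

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

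[Burago *et al.*, 1996] D. Burago, M. de Rougemont, and A. Slissenko. On the complexity of partially observed Markov decision processes. *Theoretical Computer Science*, 157, 1996.

[Chatterjee *et al.*, 2025] K. Chatterjee, L. Doyen, J.-F. Raskin, and O. Sankur. The value problem for multiple-environment MDPs with parity objective. In *ICALP*, 2025.

[Dvoretzky *et al.*, 1951] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

[Fijalkow *et al.*, 2026] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

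[Khonji *et al.*, 2019] M. Khonji, A. Jasour, and B. Williams. Approximability of constant-horizon constrained POMDP. In *IJCAI*, pages 5583–5590, 2019.

[Krylov, 2000] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117, 2000.

[Madani *et al.*, 2003] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[McMahan, 2024] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024.

[McMahan, 2025] J. McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.

[Nisan, 1992] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12, 1992.

[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

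[Raskin and Sankur, 2014] J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. In *FSTTCS*, 2014.

[Schweitzer and Seidmann, 1985] P. J. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110, 1985.

[Sleator and Tarjan, 1983] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.
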